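\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title[Stabilizing a quantum optimal transport cost]{On the ancilla needed to stabilize a quantum optimal transport cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M\"uller-Hermes showed that the transport cost defined by the antisymmetric projector becomes monotone under quantum channels once both states are tensored with a maximally mixed qubit. For the $n$-marginal cost of Cole et al., we show that tensoring with a fixed state $\gamma$ restores monotonicity if and only if $\|\gamma\|_\infty\leq 1/n$. The smallest ancilla that works therefore has dimension exactly $n$. For fixed $\delta\in(0,1)$ and large $n$, we also construct states whose stabilized SWAP-fidelity is underestimated by a factor $\exp(\Omega(\delta^3n/\log^3 n))$ by every ancilla of dimension at most $(1-\delta)n$.
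\end{abstract}

\maketitle

\section{Introduction}

Throughout this article $n\geq 2$, and all Hilbert spaces have finite dimension. For a permutation $\pi\in\Sn$, let $U_\pi$ be the unitary on $(\C^d)^{\otimes n}$ that moves the $i$th tensor factor to position $\pi(i)$. The projector onto the symmetric subspace is
\[
P_{\mathrm{sym}}=\frac{1}{n!}(\one+\bS),\qquad\text{where}\quad \bS=\sum_{\pi\neq\id}U_\pi .
\]
A \emph{coupling} of a tuple $\brho=(\rho_1,\dots,\rho_n)$ of quantum states $\rho_i\in\D(\C^d)$ is a state on $(\C^d)^{\otimes n}$ whose $i$th marginal is $\rho_i$ for every $i$. The following cost was introduced in \cite[Section 7]{CEFZ}. It extends the two-marginal cost of \cite{CHLFW,FECZ}.

\begin{defn}
The \emph{quantum optimal transport cost} and the \emph{SWAP-fidelity} of $\brho$ are
\[
T(\brho)=\min_\tau\Tr[\tau(\one-P_{\mathrm{sym}})]\qquad\text{and}\qquad F(\brho)=\frac{1}{n!-1}\max_\tau\Tr[\tau\bS],
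\]
where $\tau$ runs over the couplings of $\brho$. With $\brho\otimes\gamma=(\rho_1\otimes\gamma,\dots,\rho_n\otimes\gamma)$, their \emph{stabilized} versions are
\[
T_s(\brho)=\inf_\gamma T(\brho\otimes\gamma)\qquad\text{and}\qquad F_s(\brho)=\sup_\gamma F(\brho\otimes\gamma),
\]
where the \emph{ancilla} $\gamma$ runs over states of every dimension.
\end{defn}

The two quantities determine each other through $T=(1-1/n!)(1-F)$. We have normalized $F$ to be $1$ on equal states and $0$ on states with mutually orthogonal supports. For $n=2$ it is the SWAP-fidelity of \cite{FECZ}.

The stabilization is due to M\"uller-Hermes \cite{MH}, who treated $n=2$. He disproved the conjecture of \cite{FECZ} that no channel increases $T$, and proved that no channel increases $T_s$. He also showed that the maximally mixed qubit $\gamma=\one_2/2$ always attains the infimum. Since then, the triangle inequality has been disproved for $\sqrt{T}$ in \cite{Miller} and for $\sqrt{T_s}$ in \cite{GJY}. The latter paper also shows that $T_s=T$ on commuting pairs.

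For $n\geq3$, the closest work we know of concerns pure states. If these have Gram matrix $G$, then $n!(1-T)$ is the permanent of $G$, and Lemma~\ref{lem:sdp} below identifies $n!(1-T_s)$ with the largest eigenvalue of the Schur power matrix of $G$. Shchesnovich's counterexample to the permanent-on-top conjecture \cite{Shch} therefore has $T_s<T$. Related effects in boson bunching are studied in \cite{SNC,PCN}. Pure states, however, never require an ancilla of dimension $n$. The only representation of $\Sn$ that is unavailable in dimension $n-1$ is the sign representation, and it contributes $\det G\leq\operatorname{per}G$.

Here we determine how far the qubit theorem of \cite{MH} extends, both to other ancillas and to more marginals. We show that
\[
\brho\mapsto T(\brho\otimes\gamma)\ \text{ is monotone under all channels}\quad\Longleftrightarrow\quad\|\gamma\|_\infty\leq\frac1n .
\]
For $n=2$ this means that no other qubit state can replace $\one_2/2$. For $n\geq3$ no qubit state works, and no fixed ancilla works for all $n$. Sufficiency follows by extending the twirling argument of \cite{MH}. Our contribution is the lower bound. The sections are arranged as follows:
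\begin{itemize}
\item In Section~\ref{sec:props} we write $F_s$ as a semidefinite program with one block for each partition of $n$, and we prove sufficiency.
\item In Section~\ref{sec:exact} we show that $\gamma\mapsto F(\brho\otimes\gamma)$ can approximate, up to an affine rescaling, the optimal value of any self-adjoint element of $\C[\Sn]$ over couplings of $(\gamma,\dots,\gamma)$. It follows that every block of the program is needed, and that a single tuple in dimension $5n$ defeats every $\gamma$ with $\|\gamma\|_\infty>1/n$.
\item In Section~\ref{sec:robust} we show that, for fixed $\delta\in(0,1)$ and large $n$, all ancillas of dimension at most $(1-\delta)n$ can miss $F_s$ by a factor $\exp(\Omega(\delta^3n/\log^3n))$.
\end{itemize}

\section{Properties of the multi-marginal cost}\label{sec:props}

In the presence of an ancilla we order the tensor factors as $(\C^d)^{\otimes n}\otimes(\C^D)^{\otimes n}$. We write $W_\pi$ for the permutation operators on $(\C^D)^{\otimes n}$, so that
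\[
\bS=\sum_{\pi\neq\id}U_\pi\otimes W_\pi .
\]
A coupling is supported on the tensor product of the supports of its marginals. Hence $F$ does not change when a common isometry is applied to all $\rho_i$. Mixing couplings shows that $F$ is jointly concave.

\subsection{A semidefinite program indexed by partitions}

For a partition $\lambda$ of $n$ with $\ell(\lambda)$ rows, let $R_\lambda$ be the corresponding irreducible unitary representation of $\Sn$, acting on a space $[\lambda]$. By Schur--Weyl duality,
\[
(\C^D)^{\otimes n}=\bigoplus_{\ell(\lambda)\leq D}[\lambda]\otimes\mathcal W_\lambda ,
\]
where $W_\pi$ acts as $\bigoplus_\lambda R_\lambda(\pi)\otimes\one$, and the unitaries $V^{\otimes n}$ act only on the nonzero spaces $\mathcal W_\lambda$.

A \emph{plan} for $\brho$ is a family of positive operators $X_\lambda$ on $(\C^d)^{\otimes n}\otimes[\lambda]$ such that $\sum_\lambda\Tr_{[\lambda]}X_\lambda$ is a coupling of $\brho$. Its \emph{value} is
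\[
\frac1{n!-1}\sum_\lambda\sum_{\pi\neq\id}\Tr\big[X_\lambda(U_\pi\otimes R_\lambda(\pi))\big].
\]

\begin{lem}\label{lem:sdp}
The number $F(\brho\otimes\one_D/D)$ is the largest value of a plan with $X_\lambda=0$ whenever $\ell(\lambda)>D$. The largest value of an arbitrary plan is
\[
F_s(\brho)=F(\brho\otimes\one_n/n).
\]
\end{lem}

\begin{proof}
Let $\tau$ be any state on $(\C^d)^{\otimes n}\otimes(\C^D)^{\otimes n}$ whose marginals on the factors $\C^d$ are the $\rho_i$. Compress $\tau$ to the $\lambda$th summand and trace out $\mathcal W_\lambda$. This gives a plan with value $\Tr[\tau\bS]/(n!-1)$ that vanishes for $\ell(\lambda)>D$.

Conversely, such a plan defines the state $\bigoplus_\lambda X_\lambda\otimes\one/\dim\mathcal W_\lambda$, which has the same value. This state commutes with every $\one\otimes V^{\otimes n}$. Its $i$th marginal on $\C^d\otimes\C^D$ therefore commutes with every $\one\otimes V$ and equals $\rho_i\otimes\one_D/D$. The second claim follows because $\ell(\lambda)\leq n$ for all $\lambda$.
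\end{proof}

\subsection{Ancillas that restore monotonicity}

For a channel $\phi$ we write $\phi(\brho)=(\phi(\rho_1),\dots,\phi(\rho_n))$.

\begin{lem}\label{lem:suff}
Every channel $\phi$ satisfies $F_s(\phi(\brho))\geq F_s(\brho)$. If $\|\gamma\|_\infty\leq1/n$, then $F(\brho\otimes\gamma)=F_s(\brho)$.
\end{lem}

\begin{proof}
Apply a Stinespring isometry of $\phi$ to each factor $\C^d$ of an optimal coupling of $\brho\otimes\one_n/n$, and regard the environment as part of the ancilla. The expectation of $\bS$ is unchanged. The first paragraph of the previous proof now gives a plan for $\phi(\brho)$ with value $F_s(\brho)$.

The extreme points of $\{y\in[0,1]^D:\sum_jy_j=n\}$ have entries in $\{0,1\}$. A state with $\|\gamma\|_\infty\leq1/n$ is thus a mixture of states $\Pi/n$, where $\Pi$ is a projector of rank $n$. Concavity, isometric invariance and Lemma~\ref{lem:sdp} give $F(\brho\otimes\gamma)\geq F_s(\brho)$.
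\end{proof}

\subsection{States close to an orthonormal system}\label{sec:setup}

Both of our constructions start from orthonormal vectors $x_1,\dots,x_n\in\C^d$ and subspaces $E_i\perp x_i$. Put $x=x_1\otimes\cdots\otimes x_n$, let $P$ be the projector onto $\mathcal V=\bigotimes_i(\C x_i\oplus E_i)$, and define
\[
Jw=(P\otimes\one)\,\bS\,(x\otimes w),\qquad w\in(\C^D)^{\otimes n}.
\]
Since $\ip{x|U_\pi|x}=0$ for $\pi\neq\id$, the range of $J$ is orthogonal to $x\otimes(\C^D)^{\otimes n}$.

Suppose that each $\rho_i$ is supported on $\C x_i\oplus E_i$, and let $\tau$ be a coupling of $\brho\otimes\gamma$. A purification of $\tau$ with reference system $\mathcal R$ has the form
\[
x\otimes w+\zeta,\qquad w\in(\C^D)^{\otimes n}\otimes\mathcal R,\quad \zeta\in(\mathcal V\ominus\C x)\otimes(\C^D)^{\otimes n}\otimes\mathcal R .
\]
Here $\|w\|\leq1$. Letting all operators act trivially on $\mathcal R$, we have
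\begin{equation}\label{eq:split}
\Tr[\tau\bS]=2\re\ip{\zeta|Jw}+\ip{\zeta|\bS|\zeta}.
\end{equation}

\section{An ancilla of dimension $n$ is necessary}\label{sec:exact}

Let $K=\sum_\pi k_\pi\pi$ be a self-adjoint element of $\C[\Sn]$. For some $r\geq1$ we can write
\begin{equation}\label{eq:K}
K=k_{\id}\,\id+\sum_{g=1}^r\big(z_g\pi_g+\overline{z_g}\,\pi_g^{-1}\big),\qquad z_g\in\C,\quad\pi_g\neq\id .
\end{equation}
Set $W(K)=\sum_\pi k_\pi W_\pi$ and
\[
M_K(\gamma)=\max\big\{\Tr[\omega W(K)]:\ \omega\text{ is a coupling of }(\gamma,\dots,\gamma)\big\}.
\]
Twirling with $V^{\otimes n}$ shows that $M_K(\one_D/D)$ is the largest eigenvalue of $W(K)$ on $(\C^D)^{\otimes n}$.

We will use the first term of \eqref{eq:split} to force the system part of $\zeta$ close to a prescribed vector $\Psi$. The second term then acts on the ancillas like $W(K)$. The next lemma supplies $\Psi$. In it, $A_i$ also denotes the operator $A_i$ acting on the $i$th tensor factor.

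\begin{lem}\label{lem:vector}
Let $K$ be as in \eqref{eq:K} and let $\delta>0$. There exist a number $\theta>0$, linearly independent subspaces $E_1,\dots,E_n$ of dimension at most $2r$ each, nonzero vectors $u_i\in E_i$, and positive definite operators $A_i$ on $E_i$ with the following property. The unit vector $\Psi$ obtained by normalizing
\begin{equation}\label{eq:resolvent}
(A_1+\dots+A_n)^{-1}(u_1\otimes\cdots\otimes u_n)
\end{equation}
satisfies
\[
\sum_{\pi\neq\id}\big|\ip{\Psi|U_\pi|\Psi}-\theta k_\pi\big|\leq\theta\delta .
\]
\end{lem}

\begin{proof}
We first find a vector $\Phi$ with exactly the desired overlaps. For $g=1,\dots,r$ put
\[
I_{2g-1}=\{1,\dots,n\},\qquad I_{2g}=\{i:\pi_g(i)\neq i\}.
\]
Let $(\varphi_t)_{t=1}^{2r}$ be the positive unit vector with $\varphi_t$ proportional to $1/|I_t|$. Choose $\beta_g\in\C$ such that
\[
\varphi_{2g-1}\varphi_{2g}\,\beta_g^{|I_{2g}|}=\theta z_g .
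\]
Consider unit vectors $e_{t,i}$, for $1\leq t\leq2r$ and $i\in I_t$, such that
\[
\ip{e_{2g,\pi_g(i)}|e_{2g-1,i}}=\beta_g\qquad(i\in I_{2g})
\]
and all other pairs are orthogonal. We fix $\theta$ so small that this Gram matrix is positive definite. Then the vectors exist and are linearly independent. For each $i$, the vectors $e_{t,i}$ form an orthonormal basis of a space $E_i$.

Let $f_t$ be the product vector whose $i$th factor is $e_{s,i}$, where $s$ is the largest index with $s\leq t$ and $i\in I_s$. The vectors $f_t$ are orthonormal. The $n$ factors of each $f_t$ are mutually orthogonal, and factors belonging to different values of $g$ are orthogonal. Among the factors of $f_{2g}$, the vector $e_{2g-1,i}$ can overlap only with the one in position $\pi_g(i)$. For $\pi\neq\id$, the only matrix elements $\ip{f_s|U_\pi|f_t}$ that can be nonzero are therefore
\[
\ip{f_{2g}|U_{\pi_g}|f_{2g-1}}=\beta_g^{|I_{2g}|}
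\]
and their conjugates $\ip{f_{2g-1}|U_{\pi_g^{-1}}|f_{2g}}$. Hence the unit vector $\Phi=\sum_t\varphi_tf_t$ satisfies $\ip{\Phi|U_\pi|\Phi}=\theta k_\pi$ for all $\pi\neq\id$.

It remains to approximate $\Phi$ by normalized vectors of the form \eqref{eq:resolvent}. For $N>1$ define
\[
A_ie_{t,i}=N^te_{t,i},\qquad u_i=\sum_{t:\,i\in I_t}N^{h(t,i)}e_{t,i},\qquad h(t,i)=\sum_{s\leq t:\ i\in I_s}\frac1{|I_s|}.
\]
The coefficient of $e_{t_1,1}\otimes\cdots\otimes e_{t_n,n}$ in \eqref{eq:resolvent} is $N^{\sum_ih(t_i,i)}/\sum_iN^{t_i}$. With $t=\max_it_i$ we have
\[
\sum_ih(t_i,i)=\sum_{s\leq t}\frac{|\{i\in I_s:t_i\geq s\}|}{|I_s|}\leq t .
\]
Equality holds precisely when $t_i\geq s$ for all $s\leq t$ and $i\in I_s$, that is, when the basis vector is $f_t$. As $N\to\infty$, the coefficient of $f_t$ thus tends to $1/|I_t|$, and all other coefficients tend to $0$. So $\Psi\to\Phi$, and any sufficiently large $N$ will do.
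\end{proof}

\begin{thm}\label{thm:univ}
Let $K$ be as in \eqref{eq:K} and let $\delta>0$. There are states $\rho_1,\dots,\rho_n\in\D(\C^{(2r+1)n})$ and constants $b\in\R$ and $\kappa>0$ such that
\[
\big|F(\brho\otimes\gamma)-b-\kappa M_K(\gamma)\big|\leq\kappa\delta
\]
for every state $\gamma$ of every dimension. Moreover, let $c$ be the cycle $i\mapsto i+1 \pmod n$. Then every coupling $\tau$ of $\brho\otimes\gamma$, with marginal $\omega$ on the $n$ ancillas, satisfies
\begin{equation}\label{eq:each}
\frac{\Tr[\tau\bS]}{n!-1}\leq b+\kappa\Big(\Tr\big[W_c\,\omega\,W_c^\dagger\,W(K)\big]+\delta\Big).
\end{equation}
\end{thm}

\begin{proof}
By changing $b$ we may assume that $k_{\id}=0$. Apply Lemma~\ref{lem:vector} with $\delta/2$. Adjoin orthonormal vectors $x_1,\dots,x_n$ such that $x_i\perp E_j$ for $j\neq c(i)$, and such that the projection of $x_i$ onto $E_{c(i)}$ is $\eta u_{c(i)}$. This is possible for small $\eta>0$: the $E_j$ are linearly independent, so the prescribed Gram matrix is positive definite at $\eta=0$. The total dimension is at most $(2r+1)n$.

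We are now in the setting of Section~\ref{sec:setup}. The vector $PU_\pi x$ vanishes unless $\pi(i)\in\{i,c(i)\}$ for all $i$, which forces $\pi\in\{\id,c\}$. Furthermore, $PU_cx=\eta^nu_1\otimes\cdots\otimes u_n$. Extend $A_i$ by $A_ix_i=0$ and put $A=\sum_iA_i$ on $\mathcal V$. After multiplying all $A_i$ by a common positive number we have
\begin{equation}\label{eq:J}
Jw=A\Psi\otimes W_cw .
\end{equation}
The kernel of $A$ is $\C x$. Let $a>0$ be its smallest nonzero eigenvalue, and let $\mu=\ip{\Psi|A|\Psi}$. For $0<p<1$ define
\[
\rho_i=(1-p)|x_i\rangle\langle x_i|+p\,\Psi_i ,
\]
where $\Psi_i$ is the $i$th marginal of $|\Psi\rangle\langle\Psi|$. All implied constants below are independent of $p$, of $\gamma$, and of the dimension of $\gamma$.

For the upper bound, take a coupling $\tau$ of $\brho\otimes\gamma$, with $w$ and $\zeta$ as in \eqref{eq:split}. The marginals determine the expectation of $A$:
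\[
\ip{\zeta|A|\zeta}=\sum_i\Tr[\rho_iA_i]=p\mu .
\]
In particular $\|\zeta\|^2\leq p\mu/a$. Put $\zeta_0=\sqrt p\,\Psi\otimes W_cw$ and $y=\|\zeta-\zeta_0\|$. By \eqref{eq:J} we have $\sqrt p\,Jw=A\zeta_0$, and so
\begin{align*}
2\sqrt p\,\re\ip{\zeta|Jw}&=\ip{\zeta|A|\zeta}+\ip{\zeta_0|A|\zeta_0}-\ip{\zeta-\zeta_0|A|\zeta-\zeta_0}\\
&\leq2p\mu-ay^2 .
\end{align*}
Since $\|\bS\|\leq n!$, we also have $\ip{\zeta|\bS|\zeta}\leq\ip{\zeta_0|\bS|\zeta_0}+C\sqrt p\,y$ for a constant $C$. The inequality $C\sqrt p\,y-ay^2/\sqrt p\leq C^2p^{3/2}/(4a)$ and \eqref{eq:split} give
\[
\Tr[\tau\bS]\leq2\mu\sqrt p+\ip{\zeta_0|\bS|\zeta_0}+O(p^{3/2}).
\]
By Lemma~\ref{lem:vector},
\[
\ip{\zeta_0|\bS|\zeta_0}\leq p\theta\big(\ip{w|W_c^\dagger W(K)W_c|w}+\delta/2\big).
\]
The state $\omega$ is the sum of the ancilla marginals of $|w\rangle\langle w|$ and $|\zeta\rangle\langle\zeta|$, and the second of these has trace $O(p)$. Therefore
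\begin{equation}\label{eq:up}
\Tr[\tau\bS]\leq2\mu\sqrt p+p\theta\Big(\Tr\big[W_c\,\omega\,W_c^\dagger\,W(K)\big]+\delta/2\Big)+O(p^{3/2}).
\end{equation}
The trace on the right is at most $M_K(\gamma)$, since $W_c\omega W_c^\dagger$ is a coupling of $(\gamma,\dots,\gamma)$.

For the lower bound, let $\omega'$ attain $M_K(\gamma)$ and consider the isometry
\[
Lw=\sqrt{1-p}\;x\otimes W_c^\dagger w+\sqrt p\;\Psi\otimes w .
\]
In each marginal of $\tau'=L\omega'L^\dagger$ the cross terms vanish, because $n\geq2$ and $x_j\perp E_j$. Hence $\tau'$ is a coupling of $\brho\otimes\gamma$. By \eqref{eq:split}, \eqref{eq:J} and Lemma~\ref{lem:vector},
\begin{equation}\label{eq:low}
\Tr[\tau'\bS]\geq2\mu\sqrt{p(1-p)}+p\theta\big(M_K(\gamma)-\delta/2\big).
\end{equation}
For sufficiently small $p$, the bounds \eqref{eq:up} and \eqref{eq:low} prove both claims, with $b=2\mu\sqrt p/(n!-1)$ and $\kappa=p\theta/(n!-1)$.
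\end{proof}

For example, given numbers $g_1\leq\dots\leq g_n$, let $K$ act on $[\lambda]$ as the scalar $g_{\ell(\lambda)}$. Then $M_K(\one_D/D)=g_D$ for $D\leq n$. Up to an affine rescaling, the sequence $D\mapsto F(\brho\otimes\one_D/D)$, $1\leq D\leq n$, can thus approximate any nondecreasing sequence. In particular, almost all of the gain can occur in the step from $n-1$ to $n$.

Next we turn the approximation into an exact statement. It shows that no block can be removed from the program in Lemma~\ref{lem:sdp}.

\begin{thm}\label{thm:blocks}
For every partition $\lambda$ of $n$ there is a tuple $\bsigma$ all of whose optimal plans satisfy $X_\nu=0$ for every $\nu\neq\lambda$. For the sign representation, $\lambda=(1,\dots,1)$, the states can be chosen in $\D(\C^{5n})$.
\end{thm}

\begin{proof}
Choose a self-adjoint $K$ whose largest eigenvalue on $[\lambda]$ is $k_*$, and whose eigenvalues on all other $[\nu]$ are at most $k_*-3\delta$, for some $\delta>0$. The central projection belonging to $\lambda$ is one choice. For the sign representation we use instead
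\[
K=-(1\,2)+\tfrac12\sgn(c)\,(c+c^{-1}),
\]
which has $r=2$. Its largest eigenvalue $2$ occurs only in the sign representation, because $(1\,2)$ and $c$ generate $\Sn$.

Let $\brho$ be given by Theorem~\ref{thm:univ}. Then $F_s(\brho)\geq b+\kappa(k_*-\delta)$. A plan with $X_\lambda=0$ corresponds to a coupling of $\brho\otimes\one_n/n$ whose ancilla marginal has no weight on the $\lambda$th summand. By \eqref{eq:each} its value is at most $b+\kappa(k_*-2\delta)$, so it is not optimal.

By compactness, some optimal plan $(X_\nu)$ minimizes $q=\Tr X_\lambda$ among all optimal plans, and we have just seen that $q>0$. Let $\sigma_i$ be the $i$th marginal of $X_\lambda/q$, and let $(Y_\nu)$ be any optimal plan for $\bsigma$. Removing $X_\lambda$ from $(X_\nu)$ and adding $(qY_\nu)$ produces a plan for $\brho$ whose value is no smaller. This plan is optimal, and its $\lambda$th block has trace $q\Tr Y_\lambda$. Minimality of $q$ forces $\Tr Y_\lambda=1$.
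\end{proof}

This brings us to the main result.

\begin{thm}\label{thm:main}
For $n\geq2$ and a quantum state $\gamma$ the following are equivalent:
\begin{enumerate}
\item $\|\gamma\|_\infty\leq1/n$.
\item $T(\brho\otimes\gamma)=T_s(\brho)$ for all $n$-tuples $\brho$ in all dimensions.
\item $T(\phi(\brho)\otimes\gamma)\leq T(\brho\otimes\gamma)$ for all $n$-tuples $\brho$ and all channels $\phi$.
\end{enumerate}
Moreover, there is a single $n$-tuple $\bsigma$ of states on $\C^{5n}$ such that
\[
T(\bsigma\otimes\gamma)>T\Big(\bsigma\otimes\frac{\one_n}{n}\otimes\gamma\Big)
\]
for every $\gamma$ with $\|\gamma\|_\infty>1/n$. This includes every $\gamma$ of dimension less than $n$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:suff} gives (1)$\Rightarrow$(2)$\Rightarrow$(3). The last claim shows that (3) fails for a partial trace whenever (1) fails, so it remains to prove that claim.

Let $\bsigma$ be the tuple from Theorem~\ref{thm:blocks} for the sign representation. By Lemma~\ref{lem:suff}, the right-hand side of the claimed inequality equals $T_s(\bsigma)$. If the inequality fails, then an optimal coupling of $\bsigma\otimes\gamma$ yields an optimal plan. Its ancilla marginal $\omega$ is then supported on the totally antisymmetric subspace. On this subspace $\sum_i|v\rangle\langle v|_i\leq\one$ for every unit vector $v$, which is the Pauli principle (cf.\ \cite{Coleman}). Taking the expectation in $\omega$ gives $n\ip{v|\gamma|v}\leq1$.
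\end{proof}

\section{Smaller ancillas can lose an almost exponential factor}\label{sec:robust}

Theorem~\ref{thm:main} leaves open whether a much smaller ancilla determines $F_s$ up to a moderate factor. To rule this out, we make the first term of \eqref{eq:split} itself favour antisymmetric ancillas. The mechanism is Hong--Ou--Mandel interference \cite{HOM}, placed on the edges of an expander.

Let $n$ be large and $m=4\lfloor n/4\rfloor$. Fix a simple triangle-free $3$-regular graph $G$ on $m/2$ vertices all of whose adjacency eigenvalues, except for one eigenvalue $3$, lie in $[-2.9,2.9]$. Such graphs exist: a uniformly random $3$-regular graph has the spectral property with probability tending to $1$ \cite{Friedman,Bordenave}, and it is triangle-free with probability tending to a positive limit \cite{Bollobas}.

Label $m$ of the $n$ tensor factors by the \emph{sites} $(v,s)$, where $v$ is a vertex of $G$ and $s\in\{0,1\}$. Let $\widetilde G$ be the graph that joins $(v,s)$ to $(v',1-s)$ whenever $v\sim v'$ in $G$. For an edge $\{v,v'\}$ of $G$, we call $\{v,v'\}\times\{0,1\}$ a \emph{square}. There are $3m/4$ squares. Each contains two edges of $\widetilde G$, and each edge of $\widetilde G$ lies in exactly one square. For a pair of sites $e=\{i,j\}$ put $Q_e=Q_{ij}=(\one+W_{(i\,j)})/2$.

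The first lemma uses the \emph{octopus inequality} of Caputo, Liggett and Richthammer \cite[Theorem 2.3]{CLR}. It says that in every unitary representation $R$ of a symmetric group, for every index $i$ and all weights $a_j\geq0$, $j\neq i$,
\[
\sum_{\substack{j<k\\ j,k\neq i}}a_ja_k\big(\one-R((j\,k))\big)\leq\Big(\sum_{j\neq i}a_j\Big)\sum_{j\neq i}a_j\big(\one-R((i\,j))\big).
\]
The repeated squaring in the proof is due to Alon and Kozma \cite{AK}.

\begin{lem}\label{lem:gap}
There is an absolute constant $c_1>0$ such that on $(\C^D)^{\otimes m}$, for $D\leq m$,
\[
\sum_{e\in\widetilde G}Q_e\geq c_1\frac{m-D}{\log m}\,\one .
\]
\end{lem}

\begin{proof}
For a symmetric stochastic matrix $M$ put $\Delta(M)=\sum_{i\neq j}M_{ij}Q_{ij}$. The octopus inequality for $R(\pi)=\sgn(\pi)W_\pi$ gives, for each $i$,
\[
\sum_{j\neq k}M_{ij}M_{ik}Q_{jk}\leq\big(2M_{ii}+2(1-M_{ii})\big)\sum_{j\neq i}M_{ij}Q_{ij}.
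\]
Here the term $2M_{ii}$ accounts for $j=i$ or $k=i$. Summing over $i$ yields $\Delta(M^2)\leq2\Delta(M)$.

Let $M$ be the walk on $\widetilde G$ that stays put with probability $1/2$ and moves to each neighbour with probability $1/6$. The adjacency eigenvalues of $\widetilde G$ are those of $G$ and their negatives. Apart from a simple eigenvalue $1$, the spectrum of $M$ thus lies in $[0,59/60]$. Hence all entries of $M^t$ are at least $1/(2m)$ for some power of two $t=O(\log m)$, and
\[
\frac t3\sum_{e\in\widetilde G}Q_e=t\Delta(M)\geq\Delta(M^t)\geq\frac1m\sum_{i<j}Q_{ij}.
\]
The sum of all transpositions acts on $[\lambda]$ as the sum of the contents (column index minus row index) of the boxes of $\lambda$. A column of height $h\leq D$ contributes at least $-h(D-1)/2$. Therefore $\sum_{i<j}W_{(i\,j)}\geq-m(D-1)/2$, which gives $\sum_{i<j}Q_{ij}\geq m(m-D)/4$.
\end{proof}

We now choose the data of Section~\ref{sec:setup}. Fix signs $o(v,v')=-o(v',v)\in\{\pm1\}$ for $v\sim v'$. Take orthonormal vectors $x_1,\dots,x_n$ and a second orthonormal family $e_{v,s,v'}$, indexed by sites $(v,s)$ and neighbours $v'\sim v$. We require the only nonzero overlaps between the two families to be
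\[
\ip{e_{v,s,v'}|x_{(v,1-s)}}=\eps,\qquad\ip{e_{v,s,v'}|x_{(v',s)}}=\eps\,o(v,v').
\]
For $0<\eps<1/6$ the Gram matrix is strictly diagonally dominant, so these vectors exist in $\C^{4n}$. We call $(v,1-s)$ and $(v',s)$ the two \emph{sources} of $e_{v,s,v'}$. Let $E_{(v,s)}$ be the span of the three vectors $e_{v,s,v'}$, and let $E_i=\{0\}$ for the remaining $n-m$ factors.

The operator $Z=\one+J^\dagger J$ represents an element of $\C[\Sn]$ that does not depend on $D$. Let $\|Z\|_D$ be its norm on $(\C^D)^{\otimes n}$, and let $Z_{\sgn}$ be its value in the sign representation.

\begin{lem}\label{lem:Z}
There are absolute constants $C,\eps_0>0$ such that for $0<\eps\leq\eps_0$ and $D\leq m$,
\[
\log\frac{\|Z\|_D}{Z_{\sgn}}\leq-32c_1\eps^8\,\frac{m-D}{\log m}+C\eps^{12}m .
\]
\end{lem}

\begin{proof}
\emph{Decomposition into clusters.} Let $\Gamma$ be the $4$-regular graph that joins $(v,s)$ to $(v,1-s)$ and to $(v',s)$ for $v'\sim v$. If $PU_\pi x\neq0$, then $\pi$ moves only sites, and it moves them along edges of $\Gamma$. The $i$th factor of $PU_\pi x$ is $x_i$ if $\pi(i)=i$, and it lies in $E_i$ otherwise. Permutations with different supports therefore give orthogonal vectors, and
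\[
Z=\sum_SK_S,\qquad K_\emptyset=\one,\qquad K_S=\sum_{\mathbf e}B_{\mathbf e}^\dagger B_{\mathbf e}.
\]
Here $S$ runs over sets of sites, $\mathbf e=(\mathbf e_i)_{i\in S}$ runs over the $3^{|S|}$ choices of one basis vector from each $E_i$, and
\[
B_{\mathbf e}=\sum_{\operatorname{supp}\pi=S}\ \prod_{i\in S}\ip{\mathbf e_i|x_{\pi^{-1}(i)}}\;W_\pi .
\]
Each $\mathbf e_i$ has two sources, so $\|K_S\|\leq(12\eps^2)^{|S|}$. The operator $K_S$ is positive, acts only on the ancillas in $S$, and factors over the components of $S$ in $\Gamma$.

Call a nonempty $\Gamma$-connected set a \emph{cluster}. Two clusters are \emph{compatible} if they are disjoint and not adjacent. At most $16^k$ clusters of size $k$ contain a given site, since each is traced out by a walk of length $2(k-1)$ from that site. Also $K_S=0$ when $|S|=1$. For small $\eps$ and every site $i$ we obtain
\begin{equation}\label{eq:tails}
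\sum_{\text{clusters }S\ni i}\|K_S\|=O(\eps^4),\qquad\sum_{\text{clusters }S,\ |S|\geq6}\|K_S\|=O(\eps^{12}m).
\end{equation}

\emph{Small clusters.} We claim that $K_S$ is a multiple of the identity if $|S|\leq5$ and $S$ is not a square. It suffices to show that at most one permutation contributes to each $B_{\mathbf e}$.

Suppose that $\pi\neq\pi'$ both contribute. Let $O=\{i:\pi^{-1}(i)\neq\pi'^{-1}(i)\}$ and $I=\pi^{-1}(O)=\pi'^{-1}(O)$. For $i\in O$, both sources of $\mathbf e_i$ lie in $I$. So $(v,s)\mapsto(v,1-s)$ maps $O$ injectively into $I$, and hence onto $I$. If $i=(v,s)\in O$ and $\mathbf e_i=e_{v,s,v'}$, it follows that $(v,1-s),(v',s)\in I$ and $(v',1-s)\in O$. Thus $S$ contains a square. A fifth site has at most one $\Gamma$-neighbour in this square, because $G$ is triangle-free. A five-element $S$ would therefore induce a bipartite graph of odd order, and no permutation moves all vertices of such a graph along edges. This proves the claim.

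Now let $S$ be a square containing the edges $e,e'$ of $\widetilde G$. Let $\pi_0$ act on $S$ by $(v,s)\mapsto(v,1-s)$. It contributes $\eps^4W_{\pi_0}$ to every $B_{\mathbf e}$. Of the nine choices of basis vectors at the two sites in $\pi_0(e)$, exactly one gives both vectors the source set $e$. For this choice alone the two sources can be exchanged, and doing so multiplies the amplitude by $o(v,v')o(v',v)=-1$. The same holds independently for $e'$. Writing $W_e$ for the transposition operator, we get
\[
B_{\mathbf e}=\eps^4W_{\pi_0}(\one-W_e)^\alpha(\one-W_{e'})^{\alpha'},
\]
where each of $\alpha,\alpha'$ equals $1$ for one choice out of nine and $0$ otherwise. Since $(\one-W_e)^2=4(\one-Q_e)$, we find $K_S=16\eps^8(3-Q_e)(3-Q_{e'})$. As $Q_e$ and $Q_{e'}$ are commuting projectors,
\begin{equation}\label{eq:square}
0\leq K_S-64\eps^8\leq80\eps^8-32\eps^8(Q_e+Q_{e'}).
\end{equation}
In the sign representation $K_S-64\eps^8=80\eps^8$.

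\emph{Interpolation.} For each cluster write $K_S=y_S\one+H_S$, with a number $y_S\geq0$ and an operator $H_S\geq0$, as follows. For squares take $y_S=64\eps^8$. For other clusters with $|S|\leq5$ take $H_S=0$. For $|S|\geq6$ take $y_S=0$. For $0\leq t\leq1$ set
\[
Z(t)=\sum_{\mathcal F}\prod_{S\in\mathcal F}(y_S\one+tH_S),
\]
where $\mathcal F$ runs over families of pairwise compatible clusters. Then $Z(1)=Z$, and $Z(0)=z_0\one$ with $z_0\geq1$ independent of the representation. Let $Z^S(t)$ be the part of the sum in which all clusters are compatible with $S$. We have
\[
Z'(t)=\sum_SH_SZ^S(t),\qquad0\leq Z^S(t)\leq Z(t).
\]
The operators $H_S$ and $Z^S(t)$ act on disjoint sets of ancillas. On $(\C^D)^{\otimes n}$ this gives $0\leq Z'(t)\leq\|Z(t)\|_D\sum_SH_S$. By Gr\"onwall's inequality, \eqref{eq:tails}, \eqref{eq:square} and Lemma~\ref{lem:gap},
\[
\log\frac{\|Z\|_D}{z_0}\leq\Big\|\sum_SH_S\Big\|_D\leq60\eps^8m-32c_1\eps^8\frac{m-D}{\log m}+O(\eps^{12}m).
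\]

In the sign representation all these operators are nonnegative numbers. For a square $S$, the first bound in \eqref{eq:tails} gives
\[
Z(t)\leq Z^S(t)\prod_{S'\text{ incompatible with }S}(1+\|K_{S'}\|)\leq Z^S(t)\,e^{O(\eps^4)}.
\]
Keeping only the squares in $Z'(t)/Z(t)$ and integrating, we obtain
\[
\log\frac{Z_{\sgn}}{z_0}\geq60\eps^8m\,\big(1-O(\eps^4)\big).
\]
Subtracting this from the bound on $\log(\|Z\|_D/z_0)$ completes the proof.
\end{proof}

\begin{thm}\label{thm:robust}
There is an absolute constant $c_0>0$ with the following property. For every $\delta\in(0,1)$ and all $n\geq n_0(\delta)$, there are states $\rho_1,\dots,\rho_n\in\D(\C^{4n})$ of rank at most $4$ such that $F_s(\brho)>0$ and
\[
F(\brho\otimes\gamma)\leq\exp\Big(-\frac{c_0\delta^3n}{\log^3n}\Big)F_s(\brho)
\]
for every state $\gamma$ of dimension at most $(1-\delta)n$.
\end{thm}

\begin{proof}
By isometric invariance we may assume that $\gamma$ has dimension $D=\lfloor(1-\delta)n\rfloor$. For large $n$ we have $m-D\geq\delta n/2$. Choose $\eps^4=c_2\delta/\log n$ with a small absolute constant $c_2>0$. Lemma~\ref{lem:Z} then gives
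\begin{equation}\label{eq:ratio}
\frac{\|Z\|_D}{Z_{\sgn}}\leq\exp\Big(-\frac{c_3\delta^3n}{\log^3n}\Big)
\end{equation}
with an absolute constant $c_3>0$. In particular $Z_{\sgn}>\|Z\|_D\geq1$.

Let $w_0\in(\C^n)^{\otimes n}$ be a totally antisymmetric unit vector. Then $Jw_0=\sqrt{Z_{\sgn}-1}\;\Xi\otimes w_0$ for a unit vector $\Xi\in\mathcal V\ominus\C x$. Let $\rho_i$ be the $i$th marginal of
\[
\psi=\sqrt{1-p}\;x+\sqrt p\;\Xi .
\]
It is supported on $\C x_i\oplus E_i$, so its rank is at most $4$. The vector $\psi\otimes w_0$ defines a coupling of $\brho\otimes\one_n/n$, and \eqref{eq:split} gives
\[
(n!-1)F_s(\brho)\geq2\sqrt{p(1-p)(Z_{\sgn}-1)}-n!\,p .
\]
This is positive for small $p$.

For any coupling of $\brho\otimes\gamma$, the vector $\zeta$ in \eqref{eq:split} satisfies
\[
\|\zeta\|^2\leq\sum_i\big(1-\ip{x_i|\rho_i|x_i}\big)\leq np .
\]
Consequently,
\[
(n!-1)F(\brho\otimes\gamma)\leq2\sqrt{np\,(\|Z\|_D-1)}+n!\,np .
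\]
As $p\to0$, the quotient of this upper bound by the lower bound tends to
\[
\sqrt{n\,\frac{\|Z\|_D-1}{Z_{\sgn}-1}}\leq\sqrt{n\,\frac{\|Z\|_D}{Z_{\sgn}}}.
\]
By \eqref{eq:ratio}, the theorem holds with $c_0=c_3/4$ once $n$ is large and $p$ is small enough.
\end{proof}

By Lemma~\ref{lem:suff} we have $F_s(\brho)=F(\brho\otimes\one_n/n\otimes\gamma)$. Thus, even in the presence of the ancilla $\gamma$, a partial trace reduces the SWAP-fidelity by at least the factor in Theorem~\ref{thm:robust}.

\section{Conclusion}

The maximally mixed qubit in \cite{MH} is the first case of a sharp rule: an ancilla stabilizes the $n$-marginal cost exactly when its min-entropy is at least $\log n$. Every irreducible representation of $\Sn$ is needed for some tuple of states. Approximating $F_s$ on all tuples within a factor polynomial in $n$ still requires an ancilla of dimension $(1-o(1))n$.

Theorem~\ref{thm:robust} compares two small SWAP-fidelities, and it does not give a large additive gap between the transport costs. We do not know how large $T(\brho\otimes\one_D/D)-T_s(\brho)$ can be when $D$ is proportional to $n$. We also do not know whether the logarithms in that theorem can be removed, or what the smallest dimension of a tuple $\bsigma$ as in Theorem~\ref{thm:main} is.

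\end{document}
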